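\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\MLP}{\mathrm{MLP}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Compositional Reasoning by Repeating One Attention Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

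\begin{document}
\maketitle

\begin{abstract}
A transformer can evaluate a tree of sub-questions with one layer per level, but must it keep track of which sub-questions are ready? Yehudai, Amsel and Bruna proved that deep transformers solve Compositional Reasoning Questions (CRQs) by activating one level at a time, using random codes, depth counters and a feed-forward network that rewrites tokens by cases. We give a proof with none of these parts. Each leaf is treated as its own child, and in every layer each node copies the vector of its best child. The feed-forward map is linear, and the analysis consists of one score comparison and an induction on height. The result is also stronger: the embedding dimension drops from $O(d+\log n)$ to $3d+8$, and the weights depend on neither the size nor the depth of the tree. We show that the number of layers is exactly optimal, and give short proofs of the companion constructions for RNNs and chain of thought.
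\end{abstract}

\section{Introduction}

Many reasoning problems are trees, in which a question is settled by comparing the answers to smaller questions. Yehudai, Amsel and Bruna \cite{yab} model such problems as Compositional Reasoning Questions. Every node of a tree has a label in $\R^d$. A leaf answers with its label, and any other node selects, among the answers of its children, the one that is most correlated with its own label.

Our subject is their central construction \cite[Theorem 4.1]{yab}: a transformer with one layer per level of sub-questions and embedding dimension $O(d+\log n)$ solves all CRQs with $n$ nodes. Most of their proof is spent on scheduling. A node has to wait until its children are solved, act once, turn into a leaf, and finally be erased.

This schedule can be dropped. A node that acts too early obtains a wrong vector, but as long as it remembers its label, it can try again in the next layer. A node that keeps acting after it is solved obtains a correct vector again. So all nodes can follow the same rule at all times. Table~\ref{tab:compare} shows what this removes from the proof.

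\begin{table}[h]
\caption{The two proofs that deep transformers solve CRQs. Both use one hardmax head per layer and $O(\log n)$ bits of precision.}
\label{tab:compare}
\centering
\smallskip
\begin{tabular}{l|ll}
\toprule
 & Proof in \cite{yab} & This paper\\
\midrule
Node identifiers & random, nearly orthogonal & the integers $1,\dots,n$\\
Schedule & depth counter and activity flag & none\\
Attention analysis & two regimes, six score bounds & one comparison\\
Feed-forward map & four operations, with case tests & one linear map\\
Embedding dimension & $2d+8\log n+2$ & $3d+8$\\
Weights depend on $n,L$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

The paper contains the following results.
\begin{enumerate}
\item In Section~\ref{sec:upper} we give the simplified construction (Theorem~\ref{thm:deep}). Its complete proof, in Appendix~\ref{app:deep}, uses no outside result and no other theorem of this paper.
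\item In Section~\ref{sec:lower} we show that not even one layer can be saved (Theorem~\ref{thm:lower}). This settles an off-by-one discrepancy between the statement and the proof in \cite{yab}, and it makes their depth lower bound unconditional for hardmax attention.
\item In Sections~\ref{sec:rnn} and~\ref{sec:cot} we reprove the other two constructions of \cite{yab}, for RNNs (Theorem~\ref{thm:rnn}) and for chain of thought (Theorem~\ref{thm:cot}). Here we keep their algorithms and shorten the implementations. We do not revisit their lower bounds for these two models.
\end{enumerate}

\section{Related Work}

\paragraph{Evaluating circuits with transformers.}
Merrill and Sabharwal \cite{ms25} evaluate threshold circuits by looping a two-layer block once per level. Ehrmuth and Strieker \cite{es} also spend two layers per level, on arithmetic circuits with averaging attention. Xu and Sato \cite{xs} evaluate computation graphs of bounded fan-in with looped transformers of polynomial size. Ito et al.\ \cite{ito} evaluate parenthesized Boolean formulas with one iteration per level, using a mask that marks the reducible subexpressions, a lookup table and a gated residual connection. Jerad et al.\ \cite{jerad} use parallel pebbling to evaluate Boolean formulas of any shape in $O(\log n)$ iterations. These works have other gates and input formats, and they do not give the CRQ theorem, which asks for unbounded fan-in with one head and one layer per level.

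\paragraph{Tools that we borrow.}
Addressing a position through the score $2ij-j^2$ is a standard device, for which we follow Barcel\'o et al.\ \cite{barcelo}; see also \cite[Section 5.3.4]{cookbook}. Updating all nodes at once until their values settle is the idea behind the Bellman--Ford algorithm \cite{bellman}, and our leaves play the role of absorbing states in value iteration. Our lower bound uses the normal form of Hao, Angluin and Frank \cite{haf}, with an exact count of circuit depth, and the depth hierarchy theorem of Sipser and H{\aa}stad \cite{sipser,hastad}. The memory rank of \cite{yab} is the Strahler number, whose connection to register allocation is classical \cite{els}.

\paragraph{The original construction.}
The closest work is \cite{yab} itself. We retain its observation that one attention head can both restrict a node to its children and select the best of them. We also retain its use of a blank block to receive the selected vector. What changes is that nodes are never held back, converted or erased.

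\section{Problem Formulation and Preliminaries}

\paragraph{Notation.}
We identify the nodes of a rooted tree with their positions $1,2,\dots$ in the input, where the root comes last. Node $v$ has parent $\Pcal(v)$ and set of children $\Ccal(v)$, and the parent of the root is $0$. The \emph{depth} $\ell(v)$ is the number of edges from $v$ to the root. The \emph{height} of $v$ is the largest number of edges on a downward path from $v$. The depth of the tree is the height of its root. We write $\sigma$ for the ReLU function.

\subsection{Compositional Reasoning Questions}

\begin{definition}[\cite{yab}]
Fix a finite set $\Gamma\subset\R$. A \textbf{CRQ} is a rooted tree with a label $\bx_v\in\Gamma^d$ on each node $v$. The \textbf{answer} at a leaf $v$ is $\bx_v$. An answer at any other node $v$ is obtained by taking an answer $\ba_u$ at each $u\in\Ccal(v)$ and selecting one of these vectors that maximizes $\inner{\bx_v,\ba_u}$. A model \textbf{solves} the CRQ if it outputs an answer at the root.
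\end{definition}

Without ties, answers are unique. As in \cite{yab}, numbers have $O(\log n)$ bits. Accordingly, the elements of $\Gamma$ have a constant number $b$ of fractional bits, and statements about precision take $d$ to be at most polynomial in $n$. Fix a positive integer $B$ with $\Gamma\subset[-B,B]$ and put
\[
M=2dB^2+1 .
\]
Any two inner products of vectors in $\Gamma^d$ differ by at most $M-1$.

\subsection{Transformers}

We use the model of \cite{yab}. The input token of $v$ is $\bx_v$ followed by a positional encoding, which may depend on the tree but not on the labels. A layer consists of linear maps $Q,K,V$ and a ReLU network $\MLP$. It updates all tokens simultaneously by
\[
\bh_v\leftarrow\MLP(\bh_v+V\bh_u),\qquad\text{where $u$ maximizes the score }\inner{Q\bh_v,K\bh_u}.
\]
The model must be correct however ties are broken. Its output is the first $d$ coordinates of the last token. We omit the zero rows that make $Q$ and $K$ square. Every linear map $W$ is a ReLU network, because $W\bh=\sigma(W\bh)-\sigma(-W\bh)$.

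\section{One Layer per Level is Sufficient and Necessary}\label{sec:depth}

We first give the construction and then show that its depth cannot be improved.

\subsection{A single repeated layer solves CRQs}\label{sec:upper}

\begin{theorem}\label{thm:deep}
For every $d$ and $\Gamma$ there is a transformer layer, with embedding dimension $3d+8$ and a linear feed-forward map, that has the following property. For all $L$ and $n$, the transformer made of $L$ copies of this layer solves every CRQ with at most $n$ nodes and depth at most $L$, using $O(\log n)$ bits of precision.
\end{theorem}

The proof is in Appendix~\ref{app:deep}, and its idea is as follows. Let
\[
N(v)=\begin{cases}\{v\}&\text{if $v$ is a leaf,}\\ \Ccal(v)&\text{otherwise.}\end{cases}
\]
Each node holds a guess $\ba_v$, initially its own label. In every round, all nodes perform the update
\begin{equation}\label{eq:update}
\ba_v\leftarrow\ba_u,\qquad\text{where $u\in N(v)$ maximizes }\inner{\bx_v,\ba_u}.
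\end{equation}
The leaves are always right, and a node is right one round after all its children are. The update is already a hardmax attention step, with query $\bx_v$ and with $\ba_u$ as both key and value. It remains only to confine the attention to $N(v)$, which a positional term in the score does.

Our positional encoding records the index of a node, the index of its parent, and whether it is a leaf. The encoding in \cite{yab} also supplies the depth of every sub-question, which we do not need.

\paragraph{The number of layers.}
Theorem 4.1 of \cite{yab} is printed with $L-1$ layers for trees of depth $L$. If depth counts the levels of the tree, this is exactly what Theorem~\ref{thm:deep} gives. If depth counts edges, as it does here and in their preliminaries, the right number is $L$, which is also the number of layers that their appendix applies. For instance, when $L=1$ a transformer with no layers outputs the label of the root without seeing the leaves. The next theorem rules out $L-1$ layers for every $L$.

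\subsection{Fewer layers cannot solve CRQs}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that $\pm1\in\Gamma$. For every $L\ge1$ there is a tree of depth $L$ such that no transformer with $L-1$ layers solves all CRQs on that tree, whatever its width, precision and positional encoding.
\end{theorem}

See Appendix~\ref{app:lower} for the proof. A hardmax layer costs one level of a Boolean circuit, while a CRQ of depth $L$ can express any monotone formula of depth $L$. Saving a layer would therefore contradict the depth hierarchy theorem for circuits. In the model defined above, this implies the lower bound of \cite[Theorem 4.3]{yab} without the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$. Their conditional argument has the advantage of also covering softmax attention.

\section{A Short Solution Using RNNs}\label{sec:rnn}

An RNN reads the tokens $(\bx_v,\ell(v))$ one at a time, and a ReLU network maps the current token and hidden state to the next hidden state. The output is read from the first $d$ coordinates of the final state.

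As in \cite{yab}, this section concerns trees in which every node has zero or two children. The \emph{memory rank} of a leaf is $0$. If $v$ has children $u_1,u_2$ with $\mr(u_1)\ge\mr(u_2)$, then
\[
\mr(v)=\max\{\mr(u_1),\,\mr(u_2)+1\}.
\]
The \emph{memory-rank order} recursively lists the subtree of $u_1$, then the subtree of $u_2$, and then $v$.

\begin{theorem}\label{thm:rnn}
For every $n\ge2$ there is an RNN with three ReLU layers and an affine output layer, with hidden dimension and width $O(d\log n)$, that solves every binary CRQ with at most $n$ nodes given in memory-rank order.
\end{theorem}

This recovers \cite[Theorem 5.4]{yab}, and it is proved in Appendix~\ref{app:rnn}. The hidden state is a stack, as in the original proof. The next stack is always one of three linear functions of the current stack and token, so a single selection formula implements the whole step.

\section{A Short Solution Using Chain of Thought}\label{sec:cot}

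As in the construction of \cite{yab}, a chain of thought (CoT) step runs the transformer and appends the final vector at the last position, including its positional coordinates, as a new token. The answer is read from the last generated token.

\begin{theorem}\label{thm:cot}
There is a two-layer transformer with embedding dimension $O(d)$ that solves every CRQ with $n$ nodes using $n$ CoT tokens and $O(\log n)$ bits of precision, provided that children precede their parents in the input. Its weights do not depend on $n$.
\end{theorem}

Reverse breadth-first order has this property, so the theorem contains \cite[Theorem 6.1]{yab}. The proof is in Appendix~\ref{app:cot}. The two layers divide the work as in \cite{yab}. The first is the layer of Theorem~\ref{thm:deep}, with a bonus for attending to generated tokens. The second copies the next node to the end of the sequence.

\section{Discussion and Future Work}

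A transformer that solves CRQs does not have to know which sub-questions are ready. Attention is the only nonlinearity that it needs, and running additional layers does no harm. It would be interesting to know whether training a weight-tied model finds this solution. Also, Theorem~\ref{thm:lower} uses trees that are very large compared to their depth. It does not determine the best number of layers for narrow, deep trees, where tree contraction as in \cite{jerad} may help.

\begin{thebibliography}{99}

\bibitem{barcelo} P.~Barcel\'o, A.~Kozachinskiy, A.~W.~Lin and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. \emph{ICLR}, 2024. arXiv:2310.03817.

\bibitem{bellman} R.~Bellman. On a routing problem. \emph{Quarterly of Applied Mathematics}, 16:87--90, 1958.

\bibitem{es} L.~Ehrmuth and L.~Strieker. Average attention transformers and arithmetic circuits. arXiv:2605.04683, 2026.

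\bibitem{els} J.~Esparza, M.~Luttenberger and M.~Schlund. A brief history of Strahler numbers. \emph{LATA}, 2014.

\bibitem{haf} Y.~Hao, D.~Angluin and R.~Frank. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. \emph{TACL}, 10, 2022. arXiv:2204.06618.

\bibitem{hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. \emph{STOC}, 1986. Full version in \emph{Advances in Computing Research}, 5, 1989.

\bibitem{ito} T.~Ito, R.~Puri, M.~Campbell and P.~Ram. Universal transformers for circuit computations: Perfect length generalization in tiny transformers. arXiv:2608.31067, 2026.

\bibitem{jerad} S.~Jerad, A.~Svete, S.~Hao, R.~Cotterell and W.~Merrill. Context-free recognition with transformers. arXiv:2601.01754, 2026.

\bibitem{ms25} W.~Merrill and A.~Sabharwal. Exact expressive power of transformers with padding. arXiv:2505.18948, 2025.

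\bibitem{sipser} M.~Sipser. Borel sets and circuit complexity. \emph{STOC}, 1983.

\bibitem{xs} K.~Xu and I.~Sato. To CoT or to loop? A formal comparison between chain-of-thought and looped transformers. arXiv:2505.19245, 2025. Later version: arXiv:2509.25239.

\bibitem{cookbook} A.~Yang et al. The transformer cookbook. arXiv:2510.00368, 2025.

\bibitem{yab} G.~Yehudai, N.~Amsel and J.~Bruna. Compositional reasoning with transformers, RNNs, and chain of thought. \emph{NeurIPS}, 2025. arXiv:2503.01544.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:depth}}

\subsection{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

\paragraph{The tokens.}
Define
\[
\bk_u=\big(u,\;u^2,\;\Pcal(u),\;\Pcal(u)^2\big),\qquad
\bq_v=\begin{cases}(2v,-1,0,0)&\text{if $v$ is a leaf,}\\ (0,0,2v,-1)&\text{otherwise.}\end{cases}
\]
Since $2vj-j^2=v^2-(v-j)^2$, we have
\begin{equation}\label{eq:gap}
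\inner{\bq_v,\bk_u}=v^2\ \text{ if }u\in N(v),\qquad \inner{\bq_v,\bk_u}\le v^2-1\ \text{ otherwise.}
\end{equation}
A node $v$ with guess $\ba_v\in\Gamma^d$ is represented by
\[
\bh_v(\ba_v)=(\ba_v,\;\bx_v-\ba_v,\;\zero_d,\;\bq_v,\;\bk_v)\in\R^{3d+8}.
\]
The input token is $\bh_v(\bx_v)=(\bx_v,\zero,\zero,\bq_v,\bk_v)$, which is the label followed by a positional encoding.

\paragraph{The layer.}
For $\bh=(\ba,\bb,\bc,\bq,\bk)$, define four linear maps:
\begin{align*}
Q\bh&=(\ba+\bb,\;M\bq), & V\bh&=(\zero,\;\zero,\;\ba,\;\zero,\;\zero),\\
K\bh&=(\ba,\;\bk), & \MLP(\bh)&=(\bc,\;\ba+\bb-\bc,\;\zero,\;\bq,\;\bk).
\end{align*}
The score that $v$ assigns to $u$ is
\[
\inner{\bx_v,\ba_u}+M\inner{\bq_v,\bk_u}.
\]
The first term varies by less than $M$. So by \eqref{eq:gap}, node $v$ attends to some $u\in N(v)$, and this $u$ maximizes $\inner{\bx_v,\ba_u}$ over $N(v)$. The new token of $v$ is
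\[
\MLP(\ba_v,\;\bx_v-\ba_v,\;\ba_u,\;\bq_v,\;\bk_v)=\bh_v(\ba_u).
\]
Thus the layer performs the update \eqref{eq:update}, and the guesses stay in $\Gamma^d$.

\paragraph{Correctness.}
We claim that after $t$ layers, every node of height at most $t$ holds an answer. A leaf holds its label at all times, which covers $t=0$. If a non-leaf has height at most $t+1$, then its children hold answers after $t$ layers, so \eqref{eq:update} gives it an answer in layer $t+1$. Hence the root holds an answer after $L$ layers, and this is the output. All numbers involved have magnitude $O(dn^2)$ and at most $2b$ fractional bits. \qed

\paragraph{Two variants.}
Neither of these is needed for the theorem. First, one may want positional entries in $\{0,\pm1\}$, like the identifiers in \cite{yab}. Let $\bz_i$ be the binary expansion of $i$ with $\lceil\log_2(n+1)\rceil$ digits, written with signs. Put $\bk_u=(\bz_u,\bz_{\Pcal(u)})$, and put $\bq_v=(\bz_v,\zero)$ for leaves and $\bq_v=(\zero,\bz_v)$ otherwise. Then \eqref{eq:gap} holds with $\|\bz_v\|^2$ in place of $v^2$, and the same proof works in dimension $O(d+\log n)$.

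Second, one may want ties to go to the child of smallest index. It suffices to subtract $\epsilon u$ from the score, where $0<\epsilon<4^{-b}/n$, because distinct scores differ by at least $4^{-b}$. The new term is bilinear, since $(\bq_v)_2+(\bq_v)_4=-1$ and $(\bk_u)_1=u$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Circuits here have AND and OR gates of unbounded fan-in, and NOT gates that do not count towards the depth. We use the following published result.

\begin{theorem}[Depth hierarchy \cite{sipser,hastad}]\label{thm:hastad}
For every $D\ge2$ there is a family of read-once AND/OR formulas $F$, with all leaves at depth $D$, that is not computed by circuits of depth $D-1$ and size polynomial in $|F|$.
\end{theorem}

An AND/OR formula is a CRQ on the same tree. Label true leaves and OR gates by the all-ones vector $\one$, and label false leaves and AND gates by $-\one$. An OR gate then selects the maximum of its inputs and an AND gate selects the minimum. So the unique answer is $\one$ if the formula is true, and $-\one$ otherwise.

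\begin{lemma}\label{lem:circuit}
Suppose that a transformer with $k$ layers evaluates a read-once AND/OR formula with $n$ nodes, encoded as above, on all assignments. Then the formula has a circuit of depth at most $k+1$ and size $(2n)^{O_k(1)}$, whose top gate can be chosen to be either AND or OR.
\end{lemma}

\begin{proof}
Break attention ties towards the smallest position. Following \cite{haf}, define the \emph{history} of position $v$ at time $0$ to be $(v,\bx_v)$. Its history at time $t+1$ is the pair $(\alpha,\beta)$ of the time-$t$ histories of $v$ and of the position that $v$ attends to. A history determines its position and the hidden vector there. Let $H_t$ be the set of time-$t$ histories that occur for some assignment. Then $|H_0|\le2n$ and $|H_{t+1}|\le|H_t|^2$.

Let $E_\alpha$ be the event that history $\alpha$ occurs. At time $0$ this is a literal or a constant. For $(\alpha,\beta)\in H_{t+1}$,
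\[
E_{(\alpha,\beta)}=E_\alpha\wedge E_\beta\wedge\bigwedge_\gamma\neg E_\gamma ,
\]
where $\gamma$ ranges over the histories in $H_t$ that $\alpha$ prefers to $\beta$: those with a higher score, or with an equal score and a smaller position. This set does not depend on the assignment. The events at time $k$ are therefore computed in depth $k$, with one AND gate per history.

The formula is the OR of the events $E_\alpha$ over the root's histories $\alpha\in H_k$ that give output $\one$. It is also the AND of the events $\neg E_\alpha$ over the root's other histories in $H_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that for every tree of depth $L$, some transformer with $L-1$ layers solves all CRQs on it. Take $F$ from Theorem~\ref{thm:hastad} with $D=L+1$. By Lemma~\ref{lem:circuit}, every subformula directly below the top gate of $F$ has a circuit of depth at most $L$ and size $|F|^{O_L(1)}$, whose top gate has the same type as that of $F$. Merging these top gates into one gives a circuit for $F$ of depth at most $L$ and polynomial size, a contradiction.
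\end{proof}

The conditional bound of \cite[Theorem 4.3]{yab} follows without Theorem~\ref{thm:hastad}. A function in $\mathsf{NC}^1$ unfolds into an AND/OR formula of polynomial size, which is a read-once formula with literals substituted for its variables. If a constant number of layers sufficed for all CRQs, Lemma~\ref{lem:circuit} would give $\mathsf{NC}^1\subseteq\mathsf{AC}^0\subseteq\mathsf{TC}^0$ for the non-uniform classes.

\section{Proofs from Section~\ref{sec:rnn}}\label{app:rnn}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
Consider the following stack algorithm. At a leaf $v$, push $\bx_v$. At any other node $v$, replace the top two vectors by one of them whose inner product with $\bx_v$ is largest. By induction, reading the subtree of $v$ has the net effect of pushing an answer at $v$. It uses at most $\mr(v)+1$ additional cells, because
\[
\max\{\mr(u_1)+1,\;1+(\mr(u_2)+1)\}=\mr(v)+1 .
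\]
Also by induction, this subtree has at least $2^{\mr(v)}$ leaves, because $2^{\mr(u_1)}+2^{\mr(u_2)}\ge2^{\mr(v)}$. Hence $m=\lfloor\log_2n\rfloor+1$ cells suffice.

The hidden state is the stack $(\bs_1,\dots,\bs_m)$, listed from the top and padded with zeros, followed by the depth $p$ of the previous node. It starts at zero. On reading $v$, consider the integers
\[
\delta=\ell(v)-p,\qquad \Delta=4^b\inner{\bx_v,\bs_1-\bs_2}.
\]
A non-leaf comes right after its second child, so it has $\delta=-1$. A leaf is either the first token or lies in the subtree of the previous node's sibling, so it has $\delta\ge0$. Define three candidate stacks and their penalties:
\begin{align*}
S_0&=(\bx_v,\bs_1,\dots,\bs_{m-1}), & \pi_0&=\sigma(-\delta),\\
S_1&=(\bs_1,\bs_3,\dots,\bs_m,\zero), & \pi_1&=\sigma(\delta+1)+\sigma(-\Delta),\\
S_2&=(\bs_2,\bs_3,\dots,\bs_m,\zero), & \pi_2&=\sigma(\delta+1)+\sigma(\Delta+1).
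\end{align*}
Exactly one penalty is $0$, and its candidate is a correct next stack. The other two penalties are at least $1$. As all stack entries lie in $[-B,B]$, the next stack equals
\begin{equation}\label{eq:select}
\sum_{i=0}^2\big(\sigma(S_i-B\pi_i\one)-\sigma(-S_i-B\pi_i\one)\big).
\end{equation}

The first ReLU layer computes $\Delta$ exactly with $O(d)$ units. Indeed, $\Delta$ is a sum of $d$ products of bounded integers, $4xy=(x+y)^2-(x-y)^2$, and every integer $z$ with $|z|\le R$ satisfies
\[
z^2=\sigma(z)+\sigma(-z)+2\sum_{j=1}^{R}\big(\sigma(z-j)+\sigma(-z-j)\big).
\]
The second ReLU layer computes the penalties, and the third computes the terms of \eqref{eq:select}. The output layer adds these terms and sets $p=\ell(v)$. Values needed by later layers are carried along using $z=\sigma(z)-\sigma(-z)$. Every layer has width $O(dm)$.
\end{proof}

\section{Proofs from Section~\ref{sec:cot}}\label{app:cot}

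\begin{proof}[Proof of Theorem~\ref{thm:cot}]
Let $v^+=v+1$ for $v<n$, and let $n^+=1$. A token of node $v$ is the vector $(\bh_v(\ba),f,v^+,1)$ followed by a zero buffer of the same length. Input tokens have $\ba=\bx_v$ and $f=0$. We show by induction that step $t$ generates a token of node $t$ in which $f=1$ and $\ba$ is an answer at $t$. Before step $t$, the only token of node $t$ is its input token, and the last token of the sequence has $v^+=t$.

The first layer has the value map and feed-forward map of Appendix~\ref{app:deep}, and it leaves the new coordinates unchanged. A token of node $v$ assigns to a token $(\bh_u(\ba),f,\dots)$ the bilinear score
\[
\inner{\bx_v,\ba}+Mf+2M\inner{\bq_v,\bk_u}.
\]
The first term varies by less than $M$, and the first two together vary by less than $2M$. By \eqref{eq:gap}, tokens are thus compared first by membership in $N(v)$, and within $N(v)$ by $f$ and then by $\inner{\bx_v,\ba}$. If $t$ is a leaf, its token attends to itself. Otherwise every child of $t$ already has a generated token, which holds an answer, and the token of $t$ attends to the best of these. In both cases the token of $t$ holds an answer at $t$ after the first layer.

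In the second layer, a token of node $v$ assigns to a token of node $u$ the bilinear score $2v^+u-u^2$. The last token therefore attends to the unique token of node $t$. The value map copies that token into the buffer. An affine feed-forward map moves the buffer to the front, clears it, and sets $f=1$. This produces the required token.

Step $n$ generates an answer at the root. The embedding dimension is $2(3d+11)$, and the precision is as in Appendix~\ref{app:deep}.
\end{proof}

\end{document}
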